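# Sparse Estimation: A Coordinatewise MMSE Estimate Can Be Bayes Optimal Where the Global Minimizer Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang and Shen approximate the minimum mean square error (MMSE) estimator by applying the univariate MMSE thresholding to one coordinate at a time. Their algorithm converges to a coordinatewise MMSE (CMMSE) estimate, which is a stationary point of a nonconvex variational model. This paper asks whether such an estimate is close to the MMSE estimator.

We consider normalized Gaussian designs and a Bernoulli-uniform prior whose nonzero values straddle the detection threshold. The expected sparsity $k$ is a fractional power of the dimension $p$, and the sample size $n$ is a polylogarithmic multiple of $k$. Write $\ell=\log(p/k)$. We add a warm start and a clipping safeguard to the algorithm. If $n\ge k\ell^{3/2+\gamma}$ for a fixed $\gamma>0$, we prove that it ends at an exact CMMSE estimate whose squared distance to the MMSE estimator is negligible compared with the Bayes risk. The first cycle of the unmodified algorithm, started at zero, has the same accuracy whenever $n\gg k\ell$. Neither result can be explained by optimality for the variational model: for $k\ell\ll n\ll k\ell^2/\log\ell$, every global minimizer has squared error at least $\sqrt2-o(1)$ times the Bayes risk.

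**Keywords:** minimum mean square error, coordinate minimization, variational model, sparse prior, nonconvex optimization

## 1 Introduction

This paper studies the accuracy of coordinatewise Bayesian estimation in the regression model

$$z=Ax^0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n). \tag{1.1}$$

The columns $a_1,\dots,a_p$ of $A$ have unit length. The entries of $x^0$ are i.i.d. with the Bernoulli-uniform law

$$\pi=(1-k/p)\,\delta_0+(k/p)\,\nu,\qquad \nu\ \text{uniform on }[-U,-L]\cup[L,U]. \tag{1.2}$$

The MMSE estimator is $x^{\rm MMSE}=\mathbb E(x^0\mid z,A)$, and the Bayes risk is $\mathrm{MMSE}=\mathbb E\|x^{\rm MMSE}-x^0\|^2$.

To avoid the $p$-fold integral in $x^{\rm MMSE}$, Pang and Shen [10] cycle through the updates

$$x_j\leftarrow S(y_j),\qquad y_j=x_j+a_j^{\rm T}(z-Ax), \tag{1.3}$$

where $S$ is the univariate posterior mean. We call this Algorithm 1. Building on Gribonval [5], they identify (1.3) with coordinate minimization of a variational model

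$$H(x)=\tfrac12\|z-Ax\|^2+\sum_{j=1}^p\varphi(x_j). \tag{1.4}$$

They prove convergence to a fixed point of (1.3), called a CMMSE estimate. It equals $x^{\rm MMSE}$ for orthogonal columns. Their theory does not say how accurate it is when $p>n$.

The natural way to answer this would be to analyze the global minimizer of $H$ and then show that the algorithm comes close to it. We prove that this route fails in a range of sample sizes, and that a Bayes optimal CMMSE estimate can nevertheless be found there. With $\ell=\log(p/k)$, and under Assumption 1 below, the results are as follows.

| Estimate | Sample size | Squared error divided by MMSE |
|---|---|---|
| CMMSE estimate from the safeguarded Algorithm 2 | $n\ge k\ell^{3/2+\gamma}$ | $\to1$ |
| First cycle of Algorithm 1 from zero | $n\gg k\ell$ | $\to 1$ |
| Any global minimizer of $H$ | $k\ell\ll n\ll k\ell^2/\log\ell$ | $\ge\sqrt2-o(1)$ |

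The first row is the main theorem. Its proof rests on the following mechanism. The operator $S$ leaves very many tiny nonzero entries, and together they absorb a fraction of order $k\ell/n$ of any change in the residual. This reaction, which is familiar from the TAP equations [16], makes false discoveries profitable for $H$. However, a coordinate whose own update asks for a large value is so far from balance that switching it on lowers $H$ by a definite amount $\Gamma$. Hence $H+\Gamma\cdot\#\{\text{coordinates switched on}\}$ decreases from one stage of our algorithm to the next. Unlike $H$, this function has a barrier around the MMSE estimator.

The model (1.4) is the naive mean-field free energy, and (1.3) is coordinate ascent variational inference [1, 8]. Ray and Szabó [14] obtain optimal rates, up to constants, for the global optimizer of a spike-and-slab mean-field approximation. Mukherjee and Sen [9] prove accuracy of the mean-field approximation for Gaussian designs with $p=o(n)$. Qiu [12] gives exact asymptotics for $n\asymp p$ when the penalty is convex. On the algorithmic side, Pati [11] studies the stability of the updates. Huang, Zhang and Zhang [7] obtain rates on the event that the computed objective is near its optimum.

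Closest in spirit is the work of Celentano, Fan, Lin and Mei [2]. For $n\asymp p$ they find a Bayes optimal local minimizer after replacing the mean-field objective by the TAP free energy. We keep the objective unchanged. That naive mean field can create false structure was shown for topic models in [3].

Sharp risk constants for $n\gg k\log p$ are attained by other estimators [6, 15]. In our setting plain thresholding attains the Bayes risk, and so does our warm start. The difficulty is to reach an *exact stationary point* of (1.4) without losing this accuracy, although points with a lower objective and a larger error are available. For the limit of the unclipped iteration we obtain optimality only when $n\gg k\ell^2/\log\ell$.

Section 2 collects properties of the univariate estimator and computes the Bayes risk. Section 3 gives the algorithm and the theorems. Section 4 proves the main theorem, Section 5 proves the other two results, and Section 6 concludes.

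## 2 The Univariate MMSE estimator

We write
$$\ell=\log(p/k),\qquad \lambda=\sqrt{2\ell},\qquad \kappa=\log\ell,\qquad \Lambda=k\ell^2/n .$$

**Assumption 1.** *The columns of $A$ are independent and uniform on the unit sphere, and $A,x^0,\varepsilon$ are independent. As $p\to\infty$:*

1. *$\log k/\log p$ tends to a limit in $(0,1)$;*
2. *$L/\lambda\to c_L$ and $U/\lambda\to c_U$, where $0\le c_L<1<c_U<\infty$;*
3. *$n/(k\ell)\to\infty$, and $n\le k\ell^{q}$ for a fixed $q$.*

The letters $c,C$ denote positive constants, $Z$ is standard normal, and $\phi_v$ is the $\mathcal N(0,v)$ density. The number $[x]_b$ is $x$ clipped to $[-b,b]$. The support of $x^0$ is $\mathcal I$, and the other coordinates are called null. "With high probability" means with probability tending to one. Bounds on random quantities are meant in this sense.

We use two standard facts [19]. Note that $\log p=O(\ell)$.

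**(D1)** If $r$ is independent of $a_j$ and $\|r\|^2=nv$, then $\mathbb P(|a_j^{\rm T}r|>t)\le2e^{-t^2/(2v)}$. For $v\in[\frac12,2]$, the density of $a_j^{\rm T}r$ on $|t|\le C\lambda$ is $(1+O(\ell^2/n))\phi_v$.

**(D2)** With high probability $\|A_W\|^2\le C(1+|W|\ell/n)$ for all sets $W$. Also $|\mathcal I|\le2k$, $\|A_{\mathcal I}^{\rm T}A_{\mathcal I}-I\|\le C\sqrt{k/n}$ and $\|A_{\mathcal I}^{\rm T}\varepsilon\|^2\le Ck$.

Consequently, uniformly over $u$ supported on $\mathcal I$ with $\|u\|^2\le Ck\ell$,

$$\|z-Au\|^2=n+\|u-x^0\|^2+o(k\ell). \tag{2.1}$$

### 2.1 The estimator and the variational model

Put $K(y)=\log\int e^{yu-u^2/2}\pi(du)$, and let $K^*$ be its convex conjugate. Then $S=K'$. By formula (2.6) of [10], the penalty in (1.4) is, up to a constant,

$$\varphi(x)=K^*(x)-x^2/2,\qquad |x|<U .$$

Along the $j$th coordinate, $H$ equals $K^*(x_j)-x_jy_j$ plus a constant. Its minimizer over $[-b,b]$ is therefore $[S(y_j)]_b$.

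Define $\mu>0$ by $e^{-\mu^2/2}=\frac kp\cdot\frac{\sqrt{2\pi}}{2(U-L)}$, so that $\mu^2=2\ell+\kappa+O(1)$. Set
$$\omega(y)=e^{(y^2-\mu^2)/2},\qquad \psi(x)=\tfrac12\mu^2-\tfrac12(\mu-|x|)_+^2,\qquad c_1=(1+c_L)/2 .$$

**Lemma 2.1.** *The following hold for large $p$.*

*(a) $-2k/p\le K\le\log(1+\omega)$, $\ |S|\le U\min\{1,2\omega\}$, and $0<S'\le U^2\min\{1,2\omega\}$.*

*(b) On $[c_1\lambda,\mu]$ we have $S\asymp\lambda\omega$ and $S'\asymp\ell\omega$. Also $S(\lambda u)/\lambda\to u\mathbb 1\{|u|>1\}$ locally uniformly on $(-c_U,c_U)\setminus\{\pm1\}$.*

*(c) $\varphi\ge0$, $\ \varphi(0)\le2k/p$, and $\varphi\ge\psi-\log2$. For $|x|\ge\mu$ we have $\varphi(x)\ge\mu^2/2-1/\omega(x)$.*

*(d) If $[|x|-d,|x|+d]\subset[L,U]$, then $\varphi(x)\le\mu^2/2-\log\mathbb P(|Z|\le d)$.*

*Proof.* We have $e^{K(y)}=1-k/p+\omega(y)\,\mathbb P(L\le|y+Z|\le U)$. The numbers $S(y)$ and $S'(y)$ are the mean and variance of the posterior, whose continuous part has weight at most $2\omega$. This gives (a). On $[c_1\lambda,\mu]$ that weight is of order $\omega$ and at most $2/3$. For $y/\lambda$ in a compact subset of $(c_L,c_U)$, the continuous part has mean $y+o(1)$. This gives (b).

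For (c), use $K^*(x)\ge xy-K(y)$. Take $y=x$, where $K(x)\le x^2/2$, and then $y=\operatorname{sign}(x)\max\{\mu,|x|\}$. Also $\varphi(0)=-K(0)$. For (d), restrict the integral defining $K$ to $[x-d,x+d]$. By symmetry about $x$, this gives $K(y)\ge xy-x^2/2-\mu^2/2+\log\mathbb P(|Z|\le d)$ for every $y$. □

### 2.2 Risk analysis

Let
$$x^\star_j=x^0_j\,\mathbb 1\{|x^0_j|>\lambda\},\qquad M=k\int_{|u|\le\lambda}u^2\,\nu(du)\asymp k\ell .$$
We call an estimate $\hat x$ *Bayes optimal* if
$$\|\hat x-x^{\rm MMSE}\|^2/\mathrm{MMSE}\to0\quad\text{and}\quad\|\hat x-x^0\|^2/\mathrm{MMSE}\to1\quad\text{in probability.}$$

**Proposition 2.1.** *Under Assumption 1, $\mathrm{MMSE}=(1+o(1))M$. Every $\hat x$ with $\|\hat x-x^\star\|^2=o(k\ell)$ is Bayes optimal.*

*Proof.* Revealing the other coordinates reduces the estimation of $x_j^0$ to the observation $x_j^0+Z$. By Lemma 2.1(a), $S(y)=o(1)$ when $|y|/\lambda$ stays below a constant less than one. Hence $\mathrm{MMSE}\ge(1-o(1))M$.

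For the converse, let $\tilde x$ be the hard thresholding of $A^{\rm T}z$ at $(1+\eta)\lambda$, where $\eta=(k\ell/n+1/\ell)^{1/2}$. We have $\|z\|^2\le(1+\eta)n$ outside an event of probability $p^{-10}$. By (D1), the null coordinates contribute $o(k\ell)$ to the risk. For $j\in\mathcal I$,

$$a_j^{\rm T}z=x_j^0+\zeta_j,\qquad \zeta_j\text{ independent of }x^0_j,\qquad \mathbb E|\zeta_j|^3\le C. \tag{2.2}$$

So $\mathbb E\|\tilde x-x^\star\|^2=o(k\ell)$ and $\mathbb E\|\tilde x-x^0\|^2=M+o(k\ell)$. By orthogonality, $\mathbb E\|\tilde x-x^{\rm MMSE}\|^2=o(k\ell)$. Finally, $\|x^\star-x^0\|^2=M+o(k\ell)$. □

## 3 Approximation of the MMSE estimator

Our algorithm runs Algorithm 1 with clipped updates and removes the clips one at a time. The set $J$ records the coordinates that are no longer clipped.

---

**Algorithm 2** (safeguarded coordinate minimization with clip level $b$)

**Start.** Let $x^{\rm I}_j=a_j^{\rm T}z\,\mathbb 1\{|a_j^{\rm T}z|\ge\lambda+1\}$, and put
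$$r^{\rm I}=z-Ax^{\rm I},\qquad h'=x^{\rm I}+A^{\rm T}r^{\rm I},\qquad T=\mu\|r^{\rm I}\|/\sqrt n .$$
Set $J=\{j:|h'_j|\ge T\}$. Set $x_j=[h'_j]_{U-1}$ for $j\in J$, and $x_j=0$ otherwise.

**A.** Run Algorithm 1 on the coordinates with $|x_i|\le1/\ell$, clipping each update at $1/\ell$. Pass to a limit point.

**B.** Run Algorithm 1 on all coordinates, clipping the updates of $i\notin J$ at $b$. Pass to a limit point.

**C.** If $x$ is a CMMSE estimate, stop. Otherwise choose $j\notin J$ with $|S(y_j)|>b$. *Promote* it: set $x_j=\lambda\operatorname{sign}(y_j)$ and add $j$ to $J$. Return to A.

---

Since $(K^*)''\ge U^{-2}$, an update of size $d$ lowers $H$ by at least $d^2/(2U^2)$. Hence the steps in A and B tend to zero, and every limit point is a fixed point of the clipped updates. If the point reached in B is not a CMMSE estimate, an index as in C therefore exists. So the algorithm stops at an exact CMMSE estimate after at most $p$ promotions. We count runs of Algorithm 1 here, not arithmetic operations.

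**Theorem 3.1.** *Let Assumption 1 hold, and let $n\ge k\ell^{3/2+\gamma}$ for a fixed $\gamma\in(0,\frac12)$. Take $b=\lambda/\Lambda$ if $\Lambda>\sqrt\kappa$, and $b=U$ otherwise. Then the CMMSE estimate returned by Algorithm 2 is Bayes optimal, whatever limit points and indices are chosen.*

*If $n\gg k\ell^2/\kappa$, one may take $b=U$ throughout. Step B is then Algorithm 1 without modification, and there are no promotions.*

**Theorem 3.2.** *Let Assumption 1 hold. Start Algorithm 1 at zero, with any fixed order of the coordinates. Then the iterate after one cycle is Bayes optimal.*

**Proposition 3.1.** *Let Assumption 1 hold, and let $n\ll k\ell^2/\kappa$. Then, with high probability, every global minimizer $x$ of $H$ satisfies $\|x-x^0\|^2\ge(\sqrt2-o(1))\,\mathrm{MMSE}$.*

In particular, for $k\ell^{3/2+\gamma}\le n\ll k\ell^2/\kappa$, the model (1.4) has a Bayes optimal stationary point, and none of its global minimizers is Bayes optimal.

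## 4 Proof of Theorem 3.1

In this section $\Lambda\le\ell^{1/2-\gamma}$. By passing to subsequences, we may assume one of two cases.

- *Case I:* $\Lambda\to\infty$ and $b=\lambda/\Lambda$.
- *Case II:* $\Lambda=o(\kappa)$ and $b=U$.

We fix
$$\delta=\ell^{-2q-30},\qquad \epsilon=k\ell^{-10},\qquad m_0=k/\lambda,\qquad m=k\ell^{-1/2+\gamma/2},\qquad \eta=(m\ell^2/n)^{1/2}\le\ell^{-\gamma/4}.$$
Any quantity of size $m_0\ell^{o(1)}$ is $o(m)$. All $o(\cdot)$ terms below are uniform in $x$ on one event of high probability.

### 4.1 The small coordinates

At $x=S(y)$ we have $\varphi''(x)=1/S'(y)-1$. By Lemma 2.1, $\varphi$ is strictly convex on $[-1/\ell,1/\ell]$. Also $y_\delta=S^{-1}(\delta)$ satisfies $y_\delta^2=\mu^2-(4q+61)\kappa+O(1)$.

Let $F(t)=\max_{|x|\le\delta}\{tx-\varphi(x)\}$, and let $\xi=F'$ be the maximizer. For $|t|<y_\delta-\delta$ we have $\xi'(t)=S'(y)/(1-S'(y))$ with $y=t+\xi(t)$, and $\xi'=0$ beyond this interval. Thus

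$$\xi'\le C\min\{\ell\omega,\lambda\delta\},\qquad \xi'\asymp\ell\omega\ \text{ on }[c_1\lambda,\,y_\delta-\delta). \tag{4.1}$$

Convex duality gives, for every $w\in\mathbb R^n$,

$$\min_{\|u\|_\infty\le\delta}\Big\{\tfrac12\|w-Au\|^2+\sum_i\varphi(u_i)\Big\}=\max_rD_w(r),\qquad D_w(r)=r^{\rm T}w-\tfrac12\|r\|^2-\sum_iF(a_i^{\rm T}r). \tag{4.2}$$

The deterministic counterparts of these objects are
$$Q(\rho)=p\,\mathbb EF(\rho Z/\sqrt n),\qquad B(v)=\tfrac pn\,\mathbb E\xi'(\sqrt vZ),\qquad \Phi(s)=\max_{\rho\ge0}\{\rho s-\tfrac12\rho^2-Q(\rho)\}.$$
The function $Q$ is convex, and $Q'(\rho)=\rho B(\rho^2/n)$ by Stein's identity. Hence the maximizer $\rho(s)=\Phi'(s)$ solves $\rho\,(1+B(\rho^2/n))=s$, and $0\le\Phi''\le1$.

**Lemma 4.1.** *There are a constant $C_0$ and a function $0\le\chi\le\xi'$ such that, with high probability, the following hold.*

*(a) If $s^2-n\in[M/2,2M]$, then $|\rho(s)^2/n-1|\le C_0/\ell$ and $s/\rho(s)-1\asymp\Lambda/\ell$.*

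*(b) If $\|w\|^2-n\in[M/2,2M]$, then $|\max D_w-\Phi(\|w\|)|\le\epsilon$. The maximizer of $D_w$ has norm within $3\sqrt\epsilon$ of $\rho(\|w\|)$.*

*(c) If $v=\|r\|^2/n$ satisfies $|v-1|\le2C_0/\ell$, then*
$$\sum_i\big(F(a_i^{\rm T}r)-F(0)\big)\le Ck\ell,\qquad \sum_i\chi(a_i^{\rm T}r)\,a_ia_i^{\rm T}\succeq\big(B(v)-C/\ell\big)I .$$

*Proof.* For $v\in[\frac12,2]$ we have $p\,\omega(t)\phi_v(t)\asymp(k/\lambda)e^{t^2(1-1/v)/2}$. So (4.1) gives
$$c\,\frac{k\ell}n\int_{c_1}^{(1+c_1)/2}e^{\ell(1-1/v)u^2}du\le B(v)\le C\,\frac{k\ell}n\int_0^2e^{\ell(1-1/v)u^2}du .$$
For large $C_0$, it follows that $B(1-C_0/\ell)<s/\sqrt n-1<B(1+C_0/\ell)$. In between, $B\asymp k\ell/n$. This proves (a).

Fix $r$ as in (c), and put $Y_i=F(a_i^{\rm T}r)-F(0)$. Then $0\le Y_i\le\delta|a_i^{\rm T}r|$. Since $F(t)-F(0)\le t\xi(t)$, we also have $p\,\mathbb EY_i\le Ck\ell$. For $\tau=\pm\delta^{-1/2}$, (D1) gives
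$$\log\mathbb Ee^{\tau(Y_i-\mathbb EY_i)}\le\tau^2\,\mathbb E\big[Y_i^2e^{|\tau|Y_i}\big]\le C\lambda\,\mathbb EY_i+1/p .$$
Therefore $|\sum_iY_i-p\,\mathbb EY_1|\le\sqrt\delta\,n\ell^2$, except with probability $e^{-n\ell^2/2}$. A net of mesh $p^{-C}$ has $e^{O(n\ell)}$ points. So, using (D1) for the mean,
$$\Big|\sum_iF(a_i^{\rm T}r)-Q(\|r\|)\Big|\le\epsilon$$
simultaneously for all such $r$. This proves the first claim of (c).

The function $r^{\rm T}w-\frac12\|r\|^2-Q(\|r\|)$ is $1$-strongly concave, with maximizer $\rho(\|w\|)\,w/\|w\|$. It is within $\epsilon$ of $D_w$ on the ball of radius $3\sqrt\epsilon$ about this point. So the concave function $D_w$ is smaller on the boundary of that ball than at its center, which proves (b).

Let $\chi$ be $\xi'$ times the piecewise linear cutoff that equals $1$ for $|t|\le y_\delta-1/\lambda$ and $0$ for $|t|\ge y_\delta-\delta$. Its Lipschitz constant is polynomial in $\ell$. For a unit vector $u$, put $W_i=\chi(a_i^{\rm T}r)\,n(a_i^{\rm T}u)^2$.

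Given $a_i^{\rm T}r=t$ with $2\le|t|\le\mu$, the variable $n(a_i^{\rm T}u)^2$ has mean at least $1-C\ell/n$. Its second moment is at most $C\ell^2$ for all $|t|\le\mu$. The interval $|t|\le2$ and the cutoff together contribute $O(k\lambda/n)=o(1/\ell)$ to $B(v)$. Hence
$$\sum_i\mathbb EW_i\ge n\big(B(v)-1/\ell\big),\qquad \sum_i\mathbb EW_i^2\le Cn\delta\ell^3 .$$
A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_i\mathbb EW_i^2))$. For $t=n/\ell$ this is below $e^{-n\ell^2}$. A net over $(r,u)$ completes the proof. □

### 4.2 A reference point

Let $x^\circ$ equal $x^{\rm I}$ on $\mathcal I$ and zero elsewhere. It is used only in the analysis. Put
$$w^\circ=z-Ax^\circ,\qquad s_0=\|w^\circ\|,\qquad t=A^{\rm T}w^\circ,\qquad h=x^\circ+t,\qquad \theta=\rho(s_0)/s_0 .$$
The vector $w^\circ$ is independent of the null columns.

By (2.2), $\|x^\circ-x^\star\|^2=o(k\ell)$, so (2.1) gives $s_0^2=n+M+o(k\ell)$. By Lemma 4.1(a),

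$$\theta=\sqrt n/s_0+O(1/\ell),\qquad 1-\theta\asymp\Lambda/\ell=o(1/\lambda). \tag{4.3}$$

By (D2),

$$\sum_{j\in\mathcal I}(h_j-a_j^{\rm T}z)^2=\|(A_{\mathcal I}^{\rm T}A_{\mathcal I}-I)x^\circ_{\mathcal I}\|^2\le Ck^2\ell/n\le m_0 . \tag{4.4}$$

We also have $\max_j|a_j^{\rm T}z|\le C\lambda$, and $|t_j|\le C\lambda$ for all null $j$. Hence, for every vector $u$,

$$|t^{\rm T}u|\le C\lambda\|u\|_1+\sqrt{m_0}\,\|u\| . \tag{4.5}$$

Call $j\in\mathcal I$ *exceptional* if $\big||a_j^{\rm T}z|-\lambda\big|\le5$, or $|a_j^{\rm T}z|\ge U-2\kappa$, or $|h_j-a_j^{\rm T}z|\ge1$. The density of $\nu$ is at most $C/\lambda$. So (2.2) and (4.4) give

$$\#\{\text{exceptional }j\}=o(m/\kappa),\qquad \sum_{j\in\mathcal I}(|h_j|-U)_+^2=o(m). \tag{4.6}$$

The usual restricted isometry bound loses a factor $\ell$, which we cannot afford. We recover it by weighting each column by its distance from the threshold. For null $j$, put $\tau_j=\sqrt n|t_j|/s_0$ and $\beta_j^2=(\lambda^2-\tau_j^2)_++10\kappa$. For $j\in\mathcal I$, put $\beta_j^2=10\kappa$. Write $\|u\|_\beta=\sum_j\beta_j|u_j|$.

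**Lemma 4.2.** *With high probability, for all $u\in\mathbb R^p$,*
$$\big|\|Au\|^2-\|u\|^2\big|\le C\Big(\frac{\|u\|\,\|u\|_\beta}{\sqrt n}+\frac{\ell\,\|u\|_1^2}{n}+\frac{\|u\|^2}{\ell^2}\Big).$$

*Proof.* We adapt the argument of [13]. Let $P$ be the projection orthogonal to $\hat w=w^\circ/s_0$. We build a matrix $G$ as follows. For $j\in\mathcal I$, give $a_j$ an independent random length. For null $j$, give $Pa_j$ an independent random length and add a fresh Gaussian multiple of $\hat w$.

The lengths can be chosen so that $G$ has i.i.d. $\mathcal N(0,1/n)$ entries and, given $\mathcal I$, is independent of $(\beta_j)$. Moreover $PA=PG\Sigma$, where $\Sigma$ is diagonal with entries $1+O(\sqrt{\ell/n})$.

Let $g\in\mathbb R^p$ and $g'\in\mathbb R^n$ be standard Gaussian. For either sign, the comparison inequalities of Sudakov–Fernique and Gordon [4] give
$$\mathbb E\sup_{\|u\|=1}\Big\{\pm\big(\sqrt n\|Gu\|-\mathbb E\|g'\|\big)-\|u\|_\beta\Big\}\le\mathbb E\sup_{\|u\|=1}\{g^{\rm T}u-\|u\|_\beta\}\le\Big(\sum_je^{-\beta_j^2/2}\Big)^{1/2}.$$
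By (D1), the last sum has mean $O(k\lambda\ell^{-5})$, so it is at most $k\ell^{-4}$. Gaussian concentration now gives $\big|\|Gu\|-\|u\|\big|\le\|u\|_\beta/\sqrt n+\|u\|/\ell^2$ for all $u$.

Finally,
$$\|Au\|^2=\|G\Sigma u\|^2-(\hat w^{\rm T}G\Sigma u)^2+(\hat w^{\rm T}Au)^2 .$$
Both scalar products obey the bound (4.5), up to a constant, divided by $s_0$. Since $m_0/n\le\ell^{-2}$ and $\beta_j\le C\lambda$, the lemma follows. □

### 4.3 The barrier

Set $\Gamma=0$ in Case II. In Case I set
$$\Gamma=(1-\theta)\ell-\log\Lambda-C_1,$$
where $C_1$ is the constant of Lemma 4.5 below. That lemma does not use the present subsection. In Case I, $\Gamma\to\infty$. Put $E=\mu^2/2+\Gamma$. In both cases, (4.3) gives

$$0\le\Gamma=o(\lambda),\qquad 0\le\frac{\mu^2}{2\theta}-E\le\frac\kappa2+1,\qquad (1-\theta)b=o(\kappa/\lambda). \tag{4.14}$$

Write $\bar x=x-[x]_\delta$, coordinatewise for vectors, and $\Delta(x)=\bar x-x^\circ$. Define
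$$\widetilde H(x)=H(x)+\Gamma\,\#\{j:|x_j|>b\},\qquad f(x)=\varphi(x)-\varphi([x]_\delta)+\Gamma\,\mathbb 1\{|x|>b\}.$$
We first study the scalar functions $e_h(x)=\frac\theta2(\bar x-h)^2+f(x)$ for $h\ge0$. Negative $h$ is symmetric.

**Lemma 4.3.** *For $|x|<U$ the following hold.*

*(i) If $h\le\lambda-4$, then $e_h(x)\ge e_h(0)+2|\bar x|$.*

*(ii) If $h\ge\lambda+4$, then $e_h(x)\ge E+\min\{1,(\bar x-h)^2/3\}-1/\ell$.*

*(iii) For all $h$, $\ e_h(x)\ge\min\{\theta h^2/2,\,E\}-C$.*

*(iv) For $g\ge0$, $\ \frac\theta2\bar x^2-g|\bar x|+f(x)\ge-R\big(g+\delta+(1-\theta)b\big)$, where*
$$R(g)=K(g)\,\mathbb 1\{g>y_\delta\}+(g^2-\mu^2+\kappa+4)_+ .$$

*Proof.* Lemma 2.1(c) and the convexity of $K^*$ give, for every $g\ge0$,

$$f(x)\ge\psi(\bar x)+\Gamma\,\mathbb 1\{|x|>b\}-1, \tag{4.7}$$

$$f(x)+\tfrac12\bar x^2+\delta|\bar x|\ge K^*(x)-K^*([x]_\delta)\ge g|\bar x|-K(g)\,\mathbb 1\{g>y_\delta\}. \tag{4.8}$$

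(i) Apply (4.8) with $g=\lambda-1\le y_\delta$, and use $(1-\theta)U=o(1)$.

(ii) For $\bar x\ge\mu+1$, use the last bound in Lemma 2.1(c). Otherwise put $d=(\mu-|\bar x|)_+$. Then $|\bar x-h|\ge d+2.9$, and (4.7) gives
$$e_h(x)-E\ge3+2d-\Gamma\,\mathbb 1\{|x|\le b\}.$$
If the last term is nonzero, then $d\ge\lambda/2\ge\Gamma$. So $e_h(x)\ge E+3$.

(iii) The function $\frac\theta2(u-h)^2+\psi(u)$ is concave on $[0,\mu]$, and it is at least $\mu^2/2$ for $u\ge\mu$. With (4.7), this settles the claim if $|x|>b$ or $\Gamma=0$. In the remaining case we are in Case I with $|x|\le b$. Put $h_1=\min\{h,\mu/\theta\}$. Then
$$e_h(x)\ge\tfrac\theta2h_1^2+|\bar x|(\mu-\theta h_1)-\tfrac12(1-\theta)b^2-1\ge\tfrac\theta2h_1^2-C,$$
and (4.14) applies.

(iv) For $|x|\le b$, use (4.8) with $g+\delta+(1-\theta)b$ in place of $g$. For $|x|>b$ we have $\Gamma\ge1$. By (4.7) and the same concavity, the left side is at least $\min\{0,\,E-1-g^2/(2\theta)\}$. Now use (4.14). □

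Let $x^{\rm in}$ and $J_0$ be the vector and the set produced at the start of Algorithm 2.

**Lemma 4.4.** *With high probability there is a number $H_0$ with the following properties.*

*(a) If $\|\Delta(x)\|_1\le2m\lambda$, then $\widetilde H(x)\ge H_0+c\|\Delta(x)\|_1/\lambda-o(m)$.*

*(b) There is a point $\tilde x$, equal to $x^{\rm in}$ on $J_0$ and bounded by $\delta$ elsewhere, such that $\|\Delta(\tilde x)\|_1=o(m\lambda)$ and $H(\tilde x)+\Gamma|J_0|\le H_0+o(m)$.*

*Proof.* *Reduction to scalar functions.* Write $\Delta=\Delta(x)$, and suppose $\|\Delta\|_1\le2m\lambda$. Then $\|\Delta\|^2\le Cm\ell$, and Lemma 4.2 gives
$$\|A\Delta\|^2=\|\Delta\|^2+O(\eta\|\Delta\|_\beta/\lambda)+o(m).$$
Put $s=\|z-A\bar x\|$, so that $s^2=s_0^2-2t^{\rm T}\Delta+\|A\Delta\|^2$. By (4.5),

$$|s^2-s_0^2|\le Cm\ell . \tag{4.9}$$

Hence $(s-s_0)^2\le C\eta^2m=o(m)$. Since $0\le\Phi''\le1$, we get $\Phi(s)=\Phi(s_0)+\frac\theta2(s^2-s_0^2)+o(m)$.

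Let $e_j=e_{h_j}$. Put $e_j^*=\inf e_j$ for $j\in\mathcal I$, and $e_j^*=e_j(0)$ for null $j$. Define $H_0=\Phi(s_0)-\frac\theta2\|t\|^2+\sum_je_j^*$. Then

$$\Phi(s)+\sum_jf(x_j)=H_0+\sum_j\big(e_j(x_j)-e_j^*\big)+O(\eta\|\Delta\|_\beta/\lambda)+o(m). \tag{4.10}$$

By (4.2) and Lemma 4.1(b), $\widetilde H(x)$ is at least the left side of (4.10) minus $\epsilon$.

*Proof of (a).* Let $j\in\mathcal I$ be non-exceptional. There are two possibilities:

- $x_j^\circ=0$ and $|h_j|\le\lambda-4$;
- $|h_j-x_j^\circ|<1$ and $\lambda+4\le|h_j|\le U-\kappa$.

In the second, Lemma 2.1(d) gives $e_j^*\le E+1/\ell$. By Lemma 4.3(i) and (ii), in both we have $e_j(x_j)-e_j^*\ge\frac12$ whenever $|\Delta_j|\ge4$. We always have $e_j\ge e_j^*$ and $|\Delta_j|\le C\lambda$. With (4.6), this gives
$$\sum_{j\in\mathcal I}\big(e_j(x_j)-e_j^*\big)\ge c\|\Delta_{\mathcal I}\|_1/\lambda-o(m).$$
The error term of (4.10) on $\mathcal I$ is absorbed, because $\eta\sqrt\kappa\to0$.

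For null $j$ we have $\Delta_j=\bar x_j$ and $\theta|t_j|\le\tau_j+C/\lambda$. Lemma 4.3(iv) gives
$$e_j(x_j)-e_j(0)-\frac{1+C\eta\beta_j}{\lambda}|\Delta_j|\ge-R(g_j),\qquad g_j=\tau_j+C\eta(\lambda-\tau_j)_++o(\kappa/\lambda).$$
Here we used $\beta_j\le2\lambda(\lambda-\tau_j)_++10\kappa$, and that $R$ is nondecreasing.

The function $R$ vanishes up to $y_\delta=\lambda-O(\kappa/\lambda)$. So $R(g_j)>0$ forces $g_j=\tau_j+o(\kappa/\lambda)$. A shift of this size changes Gaussian tail integrals near $\lambda$ by a factor $\ell^{o(1)}$. By (D1), the two terms of $R$ contribute $k\ell^{-1+o(1)}$ and $m_0\ell^{o(1)}$ to the mean of $\sum_jR(g_j)$. This sum is therefore $o(m)$, which proves (a).

*Proof of (b).* Since $\|z\|^2/n=1+O(\Lambda/\ell)$, the expected number of null $j$ with $x^{\rm I}_j\ne0$ is at most $Cke^{-\lambda+C\Lambda}$. So $x^{\rm I}-x^\circ$ has at most $k\ell^{-20}$ nonzero entries, each of size $O(\lambda)$.

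Now $h'-h=(I-A^{\rm T}A)(x^{\rm I}-x^\circ)$. By (D2), we have $|h_j'-h_j|\le\ell^{-2}$ outside a set of at most $k\ell^{-10}$ indices. By (4.4), that set contributes $o(m)$ to (4.10), and we discard it. Also $T=\mu s_0/\sqrt n+O(\ell^{-2})$. By (4.3) and (4.14),
$$T=\lambda+o(1),\qquad \theta T^2/2=E+O(\kappa).$$

For non-exceptional $j\in\mathcal I$, we have $x_j^{\rm in}=0$ in the first possibility above and $x^{\rm in}_j=h_j'$ in the second. Lemmas 4.3(i), 4.3(ii) and 2.1(d) give $e_j(x_j^{\rm in})-e_j^*\le C/\ell$. Moreover $|\Delta_j|\le2$.

For any other $j$, we have $e_j(x^{\rm in}_j)=\theta h_j^2/2$ if $j\notin J_0$, and $e_j(x_j^{\rm in})\le E+C+(|h_j|-U)_+^2$ if $j\in J_0$. By Lemma 4.3(iii),
$$e_j(x_j^{\rm in})-e_j^*\le C\kappa+(|h_j|-U)_+^2 .$$
Null indices outside $J_0$ contribute nothing. Those in $J_0$ have $\tau_j\ge\mu-2\ell^{-2}$, so there are $k\ell^{-1+o(1)}$ of them at most. The sum of $(|h_j|-U)_+^2$ over null $j$ is $o(m)$ by (D1).

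With (4.6), we conclude that $\|\Delta(x^{\rm in})\|_1=o(m\lambda)$ and $\eta\|\Delta(x^{\rm in})\|_\beta=o(m\lambda)$. So (4.10) at $x^{\rm in}$ is at most $H_0+o(m)$.

Let $u$ be the minimizer in (4.2) for $w=z-A\bar x^{\rm in}$. Let $\tilde x$ equal $x^{\rm in}$ on $J_0$ and $u$ elsewhere. Then $[\tilde x]_\delta-u$ is supported on $J_0$, with entries at most $2\delta$. This changes the objective in (4.2) by $O(\delta n)=o(m)$. In Case I every entry on $J_0$ exceeds $b$ in absolute value. Lemma 4.1(b) now gives the claim. □

### 4.4 The gain from a promotion

**Lemma 4.5.** *There is a constant $C_1$ such that, with high probability, the following holds. Let $x$ be an output of Step B with $\|\Delta(x)\|_1\le m\lambda$. Then $\|x-x^\star\|^2=o(k\ell)$. In Case I, a promotion from $x$ followed by Step A lowers $H$ by at least $(1-\theta)\ell-\log\Lambda-C_1$.*

*Proof.* Put $r=z-Ax$, $\ w=z-A\bar x$, $\ s=\|w\|$ and $W=\{i:|x_i|>1/\ell\}$. Then $|W|\le k\ell^2$, so $\|A_W\|^2\le C\ell^2$.

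For $i\notin W$ no clip is active. Hence $\varphi'(x_i)=a_i^{\rm T}r$, and so $[x_i]_\delta=\xi(a_i^{\rm T}r)$. It follows that
$$\|\nabla D_w(r)\|\le2\delta\sqrt{|W|}\,\|A_W\|\le\sqrt\epsilon .$$
The function $D_w$ is $1$-strongly concave. By (4.9) and Lemma 4.1(b), we get $\big|\|r\|-\rho(s)\big|\le4\sqrt\epsilon$.

By (4.1), $\xi(t)^2\le C\lambda\delta\,(F(t)-F(0))$. So Lemma 4.1(c) gives $\|[x]_\delta\|^2=o(k)$. We also have $\|\Delta(x)\|^2\le Cm\ell$ and $\|x^\circ-x^\star\|^2=o(k\ell)$. The first claim follows.

Every $r'$ within distance $\lambda$ of $r$ has $\|r'\|^2/n=\rho(s)^2/n+O(\ell^{-5})$. Since $\xi'$ is supported in $[-\mu,\mu]$, we have $|(\log B)'|\le C\ell$. With (4.3) and (4.9), this gives
$$B(\|r'\|^2/n)=s/\rho(s)-1+O(\ell^{-4})=1/\theta-1+O(1/\ell).$$
Removing the columns in $W$ from Lemma 4.1(c) costs at most $C\lambda\delta\|A_W\|^2$. Hence

$$\sum_{i\notin W}\chi(a_i^{\rm T}r')\,a_ia_i^{\rm T}\succeq(1/\theta-1-C/\ell)\,I . \tag{4.11}$$

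Let $j$ be the promoted index. By symmetry we may assume $x_j=b$ and $y_j=b+a_j^{\rm T}r>y_b$, where $y_b=S^{-1}(b)$. Note that $j\in W$. By Lemma 2.1(b), $y_b^2=\mu^2-2\log\Lambda+O(1)$.

For $0\le d\le\lambda-b$, increase $x_j$ by $d$ and minimize over the coordinates $i\notin W$ in $[-1/\ell,1/\ell]$. This problem is strictly convex, and Step A solves it for $d=\lambda-b$. Let $x(d)$ be the solution, with residual $r(d)$. Let $V(d)$ be the optimal value of $H-\varphi(x_j)$. Then $x(0)=x$ and $V'(d)=-a_j^{\rm T}r(d)$.

Each $x_i(d)$ with $i\notin W$ is a nondecreasing function of $a_i^{\rm T}r(d)$, with derivative at least $\chi$. The vector $u=r(d)-r$ satisfies
$$\|u\|^2+\sum_{i\notin W}\big(x_i(d)-x_i\big)\,a_i^{\rm T}u=-d\,a_j^{\rm T}u .$$
The sum is nonnegative, so $\|u\|\le d\le\lambda$. We may therefore apply (4.11) along the segment from $r$ to $r(d)$. This improves the bound to $\|u\|\le(\theta+C/\ell)d$. Integrating $V'$ up to $d=\lambda-b$ gives
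$$V(d)-V(0)\le-(y_b-b)d+\tfrac\theta2d^2+C .$$

By Lemma 2.1, $\varphi(\lambda)\le\mu^2/2+1$ and $\varphi(b)\ge by_b-b^2/2-1$. So the total change in $H$ is at most
$$\tfrac12(\lambda-y_b)^2+\tfrac12(\mu^2-y_b^2)-\tfrac12(1-\theta)(\lambda-b)^2+C\le\log\Lambda-(1-\theta)\ell+C_1 .$$
The last step uses $\lambda-y_b=o(1)$ and $(1-\theta)\lambda b=O(1)$. □

### 4.5 Proof of the main theorem

Put $H_1=H(\tilde x)+\Gamma|J_0|$. By Lemma 4.4, for large $p$,

$$\text{no }x\text{ with }\widetilde H(x)\le H_1+\ell^2\text{ has }m\lambda<\|\Delta(x)\|_1\le2m\lambda . \tag{4.12}$$

Throughout the algorithm $|x_j|\le b$ for $j\notin J$, so $\widetilde H\le H+\Gamma|J|$. We claim that after every Step A and every Step B,

$$H(x)+\Gamma|J|\le H_1\qquad\text{and}\qquad\|\Delta(x)\|_1\le m\lambda . \tag{4.13}$$

The first Step A minimizes a convex function over a box that contains $\tilde x$. So $H+\Gamma|J_0|\le H_1$ on the whole segment from $\tilde x$ to the minimizer. The segment starts with $\|\Delta\|_1=o(m\lambda)$, so (4.12) gives (4.13) at its end.

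In Step B, the value of $H$ does not increase, and each update changes $\|\Delta\|_1$ by at most $2U<m\lambda$. So (4.12) preserves (4.13) along the run and at its limit points.

A promotion occurs only in Case I. It raises $H+\Gamma|J|$ by at most $C\ell$, because the coordinate moves in the direction of $a_j^{\rm T}r$ and $\varphi(\lambda)=O(\ell)$. So (4.12) keeps $\|\Delta\|_1\le m\lambda$ during the promotion and the following Step A. By Lemma 4.5, these two operations together lower $H$ by at least $\Gamma$, while $|J|$ grows by one. This restores (4.13), and the claim follows by induction.

The returned estimate is an output of Step B that satisfies (4.13). It is Bayes optimal by Lemma 4.5 and Proposition 2.1. □

## 5 Proofs of Theorem 3.2 and Proposition 3.1

### 5.1 The first cycle

Relabel the coordinates so that the order is $1,\dots,p$. Let $r_j$ be the residual after step $j$. Then $y_j=a_j^{\rm T}r_{j-1}$ and $x_j=S(y_j)$. Condition on $x^0,\varepsilon,A_{\mathcal I}$, with $|\mathcal I|\le2k$ and $\|z\|^2\le n+Ck\ell$.

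The objective does not increase, $\varphi\ge0$, and $p\,\varphi(0)\le2k$. Therefore

$$\|r_j\|^2\le\|r_i\|^2+4k\qquad(i\le j). \tag{5.1}$$

In particular $\|r_j\|^2/n\le1+\varsigma$, where $\varsigma=C(k\ell/n+1/\ell)\to0$.

*Null coordinates.* A null column $a_j$ is independent of $r_{j-1}$. With $v=\|r_{j-1}\|^2/n$, we claim the conditional bounds

$$\mathbb Ex_jy_j\le C\frac{k\ell}p\ \ \text{ if }v\le1+\frac2\ell,\qquad \mathbb Ex_j^2\le C\frac kp+C\varsigma\,\mathbb Ex_jy_j,\qquad \mathbb E|x_j|\le C\frac{k\lambda}p+\frac C\lambda\,\mathbb Ex_jy_j. \tag{5.2}$$

The left sides increase with $v$. The first bound follows from Lemma 2.1(a) and (D1), and so do the other two when $v\le1$.

For $1\le v\le1+\varsigma$, the same facts give $\mathbb Ex_j^2\le C\lambda e^{-\mu^2/(2v)}$. On the interval $[\mu-c/(\lambda\varsigma),\mu]$ we have $\omega\phi_v\ge ce^{-\mu^2/(2v)}$. So Lemma 2.1(b) gives $\mathbb Ex_jy_j\ge c\lambda\varsigma^{-1}e^{-\mu^2/(2v)}$, which proves the second bound. The third holds because $\omega\phi_v$ is nondecreasing on $[0,\infty)$, so the range $|y_j|\ge c_1\lambda$ carries a fixed fraction of $\mathbb E|x_j|$.

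Let $\iota$ be the first $j\ge0$ with $\|r_j\|^2\le n(1+1/\ell)$, and put $\iota=p+1$ if there is none. Step $j$ lowers $\|r\|^2$ by $2x_jy_j-x_j^2$, and $x_jy_j\ge0$. Telescoping gives
$$\sum_{j<\iota}x_jy_j\le Ck\ell+\sum_{j\notin\mathcal I}x_j^2 .$$
Step $\iota$, if it is null, adds at most $U\max_{j\notin\mathcal I}|y_j|$, which has mean $O(\ell)$. After it, (5.1) makes the first bound in (5.2) applicable.

Let $X=\mathbb E\sum_{j\notin\mathcal I}x_j^2$ and $Y=\mathbb E\sum_{j\notin\mathcal I}x_jy_j$. We have shown that
$$Y\le Ck\ell+X,\qquad X\le Ck+C\varsigma Y .$$
Hence $Y=O(k\ell)$ and $X=o(k\ell)$. The third bound in (5.2) gives $\mathbb E\|x\|_1=O(k\lambda)$.

*Coordinates in $\mathcal I$.* We now remove the conditioning. We have $y=A^{\rm T}z-\mathcal Lx$, where $\mathcal L$ is the strictly lower triangular part of $A^{\rm T}A$. For fixed unit vectors $u,u'$,
$$u^{\rm T}\mathcal Lu'=\sum_ju_j\,a_j^{\rm T}\sum_{i<j}a_iu_i'$$
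is a sum of martingale differences. All the inner sums have norm at most $C$, except with probability $e^{-n}$. Stopping when this fails, we obtain $\mathbb P(|u^{\rm T}\mathcal Lu'|>t)\le2e^{-cnt^2}+e^{-n}$.

A net argument shows that all submatrices of $\mathcal L$ with at most $2k$ rows and columns have norm at most $C\sqrt{k\ell/n}$. Split $x$ into blocks of size $\lceil k\rceil$ in decreasing order of magnitude. Then
$$\|(\mathcal Lx)_{\mathcal I}\|\le C\sqrt{k\ell/n}\,\big(\|x\|+\|x\|_1/\sqrt k\big)=o(\sqrt{k\ell}).$$
With (2.2), this gives $\|y_{\mathcal I}-x^0_{\mathcal I}\|^2=o(k\ell)$. Lemma 2.1(b) and $|S|\le U$ then give $\|x_{\mathcal I}-x^\star_{\mathcal I}\|^2=o(k\ell)$. Proposition 2.1 completes the proof. □

### 5.2 The global minimizer

Here $\kappa=o(\Lambda)$ and $M^2/n\asymp k\Lambda$. For $u$ supported on $\mathcal I$, put
$$H_{\mathcal I}(u)=\tfrac12\|z-Au\|^2+\sum_{j\in\mathcal I}\varphi(u_j).$$
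Let $u^*$ be a minimizer of $H_{\mathcal I}$, with value $H_*$.

We first show that $D=\|z-Au^*\|^2-n$ is at least $M-o(k\ell)$. The trial point $[x^\star]_{U-1}$, together with (2.1) and Lemma 2.1, gives
$$H_*\le\frac n2+\frac12\sum_j\min\{(x^0_j)^2,\mu^2\}+o(k\ell).$$
On the other hand, for all real $u$ and $x$,
$$\tfrac12(u-x)^2+\psi(u)\ge\tfrac12\min\{x^2,\mu^2\}+(\mu-|x|)_+\min\{|u|,\mu\}.$$
Hence $u_j^*=o(\lambda)$ for all but $o(k)$ of the indices with $|x_j^0|\le\lambda$. The bound on $D$ follows from (2.1).

*An upper bound on $\min H$.* We use a greedy construction of the kind employed in sparse regression codes [18]. Take $N=\lfloor M/\lambda^2\rfloor$ disjoint groups of $\lfloor p/(2k)\rfloor$ null columns. Start from $u^*$, with residual $r_0$. In group $i$, choose the column most correlated with $r_{i-1}$, and give it the coefficient $\pm\lambda$ with the matching sign.

Let $g_i$ be $\sqrt n$ times that absolute correlation. The $g_i$ are i.i.d., and (D1) gives $\mathbb E|\lambda g_i-2\ell|\le C\kappa$. We have
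$$\|r_i\|^2=\|r_{i-1}\|^2-2\lambda g_i\|r_{i-1}\|/\sqrt n+2\ell .$$
So $\|r_i\|^2=n+D-2\ell i+o(k\ell)$, uniformly in $i$. By Lemma 2.1(d), step $i$ changes $H$ by at most
$$-2\ell\big(\|r_{i-1}\|/\sqrt n-1\big)+C\kappa+C|\lambda g_i-2\ell| .$$
Summing over $i$ gives

$$\min H\le H_*-\frac{MD}{2n}+\frac{M^2}{4n}+o(k\Lambda)\le H_*-\frac{M^2}{4n}+o(k\Lambda). \tag{5.3}$$

*A lower bound.* We use Gordon's inequality [4, 17] in the following form. Let $G,g,g'$ be a standard Gaussian matrix and standard Gaussian vectors, all independent. Take any set of triples $(x',v,c)$ with $(x',v)$ bounded and $c$ bounded below. Then, for every $t$,
$$\mathbb P\big(\inf\{\|v-Gx'\|+c\}<t\big)\le2\,\mathbb P\big(\inf\{\big\|v-\|x'\|g'\big\|-g^{\rm T}x'+c\}\le t\big).$$

Consider any $x$ with $\|x-x^0\|^2\le2M$. Write $x=u+x_N$, with $u$ supported on $\mathcal I$ and $x_N$ on its complement, and put $w=z-Au$. The null columns form a matrix $G\Sigma/\sqrt n$, where $G$ is standard Gaussian and $\Sigma$ is diagonal with entries $1+O(\sqrt{\ell/n})$. Put $x'=\Sigma x_N$, so that $\|x'\|^2=\|x_N\|^2+o(k)$.

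Since $K^*$ is even and convex, $\sum_{j\notin\mathcal I}K^*(x_j)\ge P(x')$, where $P(x')=\sum_{j\notin\mathcal I}K^*\big(x'_j/(1+\ell^{-2})\big)$. By Lemma 2.1(a),
$$\sup_{x'}\{g^{\rm T}x'-P(x')\}=\sum_jK\big((1+\ell^{-2})g_j\big)\le o(k\Lambda),$$
because the positive part of the sum has mean $O(k)$.

Uniformly in $u$, we have $|w^{\rm T}g'|\le|\varepsilon^{\rm T}g'|+\|A_{\mathcal I}^{\rm T}g'\|\,\|u-x^0\|\le Ck\sqrt\ell$. Therefore
$$\big\|\sqrt n\,w-\|x'\|g'\big\|=\sqrt n\,\big(\|w\|^2+\|x'\|^2\big)^{1/2}+O(k\sqrt\Lambda).$$

Apply Gordon's inequality conditionally on $x^0,\varepsilon,A_{\mathcal I}$, with $v=\sqrt n\,w$ and $c=P(x')-\sqrt n(\|w\|^2+\|x'\|^2)^{1/2}$. Put $\varrho=(\|w\|^2+\|x_N\|^2)^{1/2}$. Uniformly over our set of $x$, we obtain
$$\sqrt n\,\|z-Ax\|+\sum_{j\notin\mathcal I}K^*(x_j)\ge\sqrt n\,\varrho-o(k\Lambda).$$

Now use $\frac12\|z-Ax\|^2\ge\sqrt n\|z-Ax\|-n/2$. By (2.1), $\varrho^2=n+\|x-x^0\|^2+o(k\ell)$. Hence
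$$H(x)\ge H_{\mathcal I}(u)-\tfrac12(\varrho-\sqrt n)^2-o(k\Lambda)\ge H_*-\frac{\|x-x^0\|^4}{8n}-o(k\Lambda).$$

Comparison with (5.3) shows that a global minimizer with $\|x-x^0\|^2\le2M$ has $\|x-x^0\|^4\ge(2-o(1))M^2$. For any other global minimizer the claim is immediate. Proposition 2.1 completes the proof. □

## 6 Conclusion

Under Assumption 1 and for $n\ge k\ell^{3/2+\gamma}$, safeguarded coordinate minimization reaches an exact CMMSE estimate that agrees with the MMSE estimator to first order. In the part of this range where $n\ll k\ell^2/\log\ell$, solving the variational model globally gives a strictly larger error. The accuracy of the coordinatewise approach there comes from the stationary point that the algorithm selects.

Three questions remain open here. We have not shown that the safeguard can be dropped for the limit of Algorithm 1 when $n\lesssim k\ell^2/\log\ell$. We do not know whether the exponent $3/2$ is necessary. In the proof it balances the roughly $k\Lambda/\ell$ coordinates that reach the clip level against the roughly $k/\Lambda$ that the barrier can tolerate. Designs with correlated columns are also not covered.
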